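\documentclass[10pt,twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\twocolumn[
\begin{center}
\textbf{\Large Why do logarithmically many copies suffice\\[1mm]
for state discrimination?}

\vspace{2mm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
]

\thispagestyle{empty}

\noindent
{\bf The problem}
is to identify an unknown member of a known list of quantum states from
few copies, as one does when recovering a hidden subgroup from its coset
states.

Let $\rho_1,\ldots,\rho_N$, $N\geq 2$, be states on a Hilbert space
${\cal H}$ of dimension $d$, and let $0<F<1$ be such that
\[
  \|\sqrt{\rho_i}\sqrt{\rho_j}\|_1^2 \leq F
  \qquad\text{whenever } i\neq j.
\]
Harrow and Winter~\cite{HW} proved that if $0<\epsilon<1$ and
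\begin{equation}
  \label{eq:upper}
  n \geq \frac{2\log(N/\epsilon)}{\log(1/F)},
\end{equation}
then \emph{some POVM $(M_i)$ on ${\cal H}^{\otimes n}$ satisfies
$\tr(\rho_i^{\otimes n}M_i)\geq 1-\epsilon$ for every $i$.}
They take a bound on the average error from Barnum and Knill~\cite{BK},
and pass to the worst case by the minimax theorem. Here we need neither:
we write down a measurement, and read off its success probability on each
state from the formula for a difference of two squares.

\medskip\noindent
{\bf Upper bound.}
Put $A_i:=(\sqrt{\rho_i})^{\otimes n}$ and $S:=\sum_i A_i$. All the
$A_i$ live on the support of $S$, so we restrict to it and assume $S>0$
(the kernel may be assigned to any outcome). The operators
\[
  M_i := 2\int_0^\infty e^{-tS}A_i\,e^{-tS}\,{\rm d}t
\]
are positive semidefinite and add up to
$\int_0^\infty 2Se^{-2tS}{\rm d}t=\id$, so they form a POVM.
Integrating the derivative of $e^{-tS}A_i\,e^{-tS}$ shows that
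\begin{equation}
  \label{eq:lyapunov}
  SM_i+M_iS = 2A_i.
\end{equation}

Now fix $i$, and write $A:=A_i$ and $B:=\sum_{j\neq i}A_j$.
Since $S=A+B$,
\begin{equation}
  \label{eq:squares}
  (A-B)S+S(A-B) = 2(A^2-B^2).
\end{equation}
Multiplying eq.~(\ref{eq:lyapunov}) by $\frac12(A-B)$ and taking the
trace therefore gives, by cyclicity,
\begin{equation}
  \label{eq:identity}
  \tr(A^2M_i)-\tr(B^2M_i) = \tr A^2-\tr(AB).
\end{equation}
But $A^2=\rho_i^{\otimes n}$ and $\tr(B^2M_i)\geq 0$, so
\begin{equation}
  \label{eq:main}
  \tr(\rho_i^{\otimes n}M_i)
    \geq 1-\sum_{j\neq i}\bigl(\tr\sqrt{\rho_i}\sqrt{\rho_j}\bigr)^n .
\end{equation}
As $0\leq\tr\sqrt{\rho_i}\sqrt{\rho_j}
\leq\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1\leq\sqrt{F}$, the sum is at most
$(N-1)F^{n/2}$, which is below $\epsilon$ by eq.~(\ref{eq:upper}).
This proves the theorem.~\hfill$\Box$

\medskip\noindent
{\bf Lower bound.}
The converse stated in~\cite{HW} is due to Hayashi, Kawachi and
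Kobayashi~\cite{HKK}; we include the standard argument for completeness.
Let $\lambda:=\max_i\|\rho_i\|$, so that $\lambda d>1$, the states not
all being maximally mixed. If any POVM $(E_i)$ identifies each state with
probability at least $\eta>0$, then
\[
  N\eta \leq \sum_i\tr(\rho_i^{\otimes n}E_i)
        \leq \lambda^n\sum_i\tr E_i = (\lambda d)^n,
\]
that is, $n\geq\log(N\eta)/\log(\lambda d)$.

\medskip\noindent
{\bf Applications and discussion.}
The coset state of a subgroup $H$ of a finite group $G$ is
$\rho_H=\frac{|H|}{|G|}P_H$, where the projector $P_H$ is the average over
$h\in H$ of the translations $\ket{g}\mapsto\ket{gh}$. Nontrivial
translations are traceless, so for $H\neq K$,
\[
  \tr\sqrt{\rho_H}\sqrt{\rho_K}
    = \frac{|H\cap K|}{\sqrt{|H|\,|K|}} \leq \frac{1}{\sqrt2}.
\]
By eq.~(\ref{eq:main}), $n\geq 2\log_2(N/\epsilon)$ coset states identify
any one of $N$ candidate subgroups with error at most $\epsilon$
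(cf.~\cite{EHK,HKK}).

Nothing in eq.~(\ref{eq:identity}) depends on the normalisation of the
$A_i$. Given priors $(p_i)$, we may replace $A_i$ by $\sqrt{p_i}A_i$ and
sum over $i$, to get average error at most
\begin{equation}
  \label{eq:average}
  \sum_{i\neq j}\sqrt{p_ip_j}\,
     \bigl(\tr\sqrt{\rho_i}\sqrt{\rho_j}\bigr)^n .
\end{equation}
Thus the estimate that~\cite{HW} imports from~\cite{BK} comes out as a
by-product, for a different measurement.

The closest earlier proof is Montanaro's~\cite{Montanaro}, which also
avoids the minimax theorem. Like~\cite{BK}, it expresses the error of the
pretty good measurement through the square root of a block Gram matrix.
It then invokes a norm inequality for differences of matrix square roots,
and arrives at $N(N-1)F^{n/2}$, which puts $N^2$ in place of $N$ in
eq.~(\ref{eq:upper}). The argument above has no Gram matrix, and its only
trace inequalities are $\tr(XY)\geq0$ for $X,Y\geq0$, and
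$|\tr X|\leq\|X\|_1$.

Average error bounds of the form~(\ref{eq:average}) go back to Audenaert
and Mosonyi~\cite{AM}. Cheng and Liu~\cite{CL} obtain finer pairwise
bounds from sequential measurements and a quantum union bound, and Lee and
Lami~\cite{LL} from the Gram matrix and a Hellinger--$\chi^2$ inequality.
In particular, \cite{LL} proves~(\ref{eq:average}) for the pretty good
measurement, and the minimax theorem then yields the existence of a POVM
obeying eq.~(\ref{eq:main}). Our contribution is therefore the explicit
measurement and the short proof, rather than the value of the bound. We
make no claim that the measurement can be implemented efficiently.

\medskip\noindent
{\bf Acknowledgments.}
Several ingredients are borrowed. Eq.~(\ref{eq:lyapunov}) is Lyapunov's
equation, and its integral solution is classical~\cite[Sec.~VII.2]{Bhatia};
the positivity of that solution also serves in~\cite{LL}, as a step in
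analysing the pretty good measurement. Beigi and Tomamichel~\cite{BT}
already form measurements by dividing powers of the states by their sum in
a nonstandard way, their quotient being the derivative of the logarithm.
Eq.~(\ref{eq:squares}) is the identity behind the Powers--St{\o}rmer
inequality~\cite{PS}, where it is tested against spectral projectors of
$A-B$. For different $i$ those projectors need not fit together into one
POVM; the solutions of eq.~(\ref{eq:lyapunov}) do, by linearity.

\end{document}
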